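\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\def\dep{\mathord{=}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\TC}{\mathrm{TC}^0}
\newcommand{\LOGSPACE}{\mathrm{LOGSPACE}}
\newcommand{\cl}{\operatorname{cl}}

\title{Disjunctions of Exact and Approximate Dependence Atoms---A Dichotomy for Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A disjunction of dependence atoms says that a table can be split into parts that each obey one functional dependency. With approximate atoms, each part may also contain a fixed proportion of errors. The complexity of checking such a formula has been classified only for two exact atoms. We classify disjunctions of any number of non-trivial atoms, each with one dependent variable, an arbitrary left side and a rational approximation. If some approximation is positive, model checking is NP-complete when two atoms have incomparable left sides and different sets of variables. Otherwise it is in randomised polynomial time, and in P if, for instance, only one approximation is positive. If all atoms are exact, a condition on three atoms separates the NP-complete cases from those in P. Finally, the problem is in uniform $\TC$ when the left sides form a chain. Hence the LOGSPACE-hardness recently stated for a single approximate atom fails unless these two classes coincide.
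\end{abstract}

\section{Introduction}

Dependence logic \cite{V07} treats functional dependencies as atomic formulas, evaluated in sets of assignments called teams. Its disjunction splits the team, so a disjunction of dependence atoms describes a table that is a union of parts governed by different dependencies. Väänänen \cite{V17} introduced approximate atoms, based on an error measure of Kivinen and Mannila \cite{KM95}, which hold once a given proportion of the team is discarded.

Kontinen \cite{K13} showed that model checking is in $\NL$ for a disjunction of two exact atoms, and $\NP$-complete for one particular disjunction of three. Fröhlich, Kolaitis and Meier \cite{FKM26} determined the complexity of every disjunction of two exact atoms. For approximate dependence, Durand et al.\ \cite{DHKMV18} found $\NP$-complete formulas with an approximation operator, and presented them as a first step towards a systematic classification. Recently, Fröhlich, Häggblom, Hirvonen and Hirvonen \cite{FHHH26} gave an $\NP$-complete disjunction of only two atoms, namely $\dep_{3/13}(u,v)\lor\dep_0(x,y)$. Their example leaves open whether hardness comes from the ratio, from the pattern of variables, or from both.

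We settle this question for disjunctions of any length. The atoms are \emph{right unary}, meaning that each has one dependent variable, as in \cite{V07,K13,FKM26}, and the approximations are rational. It turns out that the boundary of $\NP$-hardness depends on the approximations only through whether they are all zero. Say that two atoms \emph{cross} if their left sides are incomparable under inclusion and the atoms do not mention the same variables. Once trivially true atoms are excluded, the classification is as follows.
\begin{itemize}
\item If some approximation is positive, a crossing pair makes model checking $\NP$-complete. Without a crossing pair, the problem is in $\RP$, and it is in $\PT$ if at most one approximation is not of the form $n/(n+1)$ with $n\in\mathbb N$.
\item If all atoms are exact, the problem is $\NP$-complete when a third atom interferes with a crossing pair, in the sense of Definition~\ref{def:cross}. Otherwise it is in $\PT$.
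\end{itemize}

The same proofs determine when one can efficiently compute the least number of rows to delete so that an exact disjunction holds. For conjunctions of functional dependencies, this was done by Livshits, Kimelfeld and Roy \cite{LKR20}. Like theirs, our algorithm alternates between splitting along a common left side and bipartite matching. We also show that a single approximate atom can be checked in uniform $\TC$, and we locate an error in the $\LOGSPACE$-hardness proof of \cite{FHHH26}. The proofs are in the appendix.

\section{Definitions}

A \emph{team} is a finite set of assignments with a common domain of variables. We call its members \emph{rows}. For a set or tuple $L$ of variables, $s(L)$ is the restriction of the row $s$ to $L$, and $X[L]=\{s(L)\mid s\in X\}$. An \emph{$L$-class} of $X$ is a maximal nonempty set of rows that agree on $L$. A \emph{copy} of a team is obtained by renaming the values of each variable injectively. We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$.

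\begin{definition}[\cite{V07,V17}]
We have $X\models\dep(x,y)$ if any two rows of $X$ that agree on $x$ also agree on $y$. For $0\le p\le1$, we have $X\models\dep_p(x,y)$ if $X\setminus Y\models\dep(x,y)$ for some $Y\subseteq X$ with $|Y|\le p|X|$. Finally, $X\models\phi_1\lor\dots\lor\phi_k$ if $X=X_1\cup\dots\cup X_k$ with $X_i\models\phi_i$ for all $i$.
\end{definition}

As in \cite{FHHH26}, the parts $X_i$ may overlap. Throughout the paper,
\begin{equation}\label{eq:phi}
\phi\;=\;\dep_{p_1}(x_1,y_1)\lor\dots\lor\dep_{p_k}(x_k,y_k),
\end{equation}
where $x_i$ is a possibly empty tuple of variables, $y_i$ is one variable, and $p_i$ is rational. If some $p_i=1$, or some $y_i$ occurs in $x_i$, then every team satisfies $\phi$. We exclude these \emph{trivial} atoms. We call $\phi$ \emph{exact} if all $p_i$ are $0$.

Atoms are identified with their indices, so repeated atoms count separately. The \emph{determinant} $L_i$ of atom $i$ is the set of variables in $x_i$, and its \emph{span} is $R_i=L_i\cup\{y_i\}$. We put
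\[
D=R_1\cup\dots\cup R_k\qquad\text{and}\qquad\lambda_i=\frac{p_i}{1-p_i}.
\]
For fixed $\phi$, the problem $\MC(\phi)$ asks whether a given team, whose domain contains $D$, satisfies $\phi$. It is clearly in $\NP$. Our upper bounds allow variables outside $D$, which give multiplicities to rows. Our lower bounds use only teams over $D$, and hold under polynomial-time many-one reductions.

\begin{definition}
A \emph{selector} of $X$ is a pair $(i,a)$ with $i\in[k]$ and $a\in X[L_i]$. Its \emph{scope} is the $L_i$-class with value $a$, and its \emph{options} are the $R_i$-classes inside its scope. In a \emph{selection}, each selector picks at most one option and \emph{covers} the rows in it. The selection is \emph{total} if every selector picks an option. We write $G_i$ for the set of rows covered by the selectors of atom $i$.
\end{definition}

Each $G_i$ satisfies $\dep(x_i,y_i)$, and every subteam satisfying this atom is contained in such a set. We may therefore pass freely between selections and families of subteams satisfying the exact atoms. A set of atoms or selectors \emph{can cover} $X$ if some selection using only its members covers every row.

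\section{Dichotomy Theorems}

The classification rests on two syntactic notions.

\begin{definition}\label{def:cross}
Atoms $i$ and $j$ \emph{cross} if $L_i\not\subseteq L_j$, $L_j\not\subseteq L_i$ and $R_i\ne R_j$. A third atom $l$ \emph{interferes} with this pair if
\[
L_l\not\subseteq L_i\cap L_j\qquad\text{and}\qquad R_i\cup R_j\not\subseteq L_l.
\]
A crossing pair together with an interfering atom is an \emph{obstruction}.
\end{definition}

\begin{thm}\label{thm:approx}
Let $\phi$ be a disjunction of non-trivial right unary atoms with rational approximations, not all zero. If two atoms of $\phi$ cross, then $\MC(\phi)$ is $\NP$-complete. Otherwise $\MC(\phi)$ is in $\RP$, and it is in $\PT$ if at most one $\lambda_i$ is not an integer.
\end{thm}

\begin{thm}\label{thm:exact}
Let $\phi$ be a disjunction of non-trivial exact right unary atoms. If $\phi$ contains an obstruction, then $\MC(\phi)$ is $\NP$-complete. Otherwise $\MC(\phi)$ is in $\PT$.
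\end{thm}

The theorems follow from Propositions~\ref{prop:alg}, \ref{prop:approxhard} and~\ref{prop:exacthard}. Table~\ref{tab:ex} gives examples.

\begin{table}[ht]
\centering
\caption{Model checking for some patterns of variables. The last column applies to all rational approximations in $[0,1)$ that are not all zero. The first line uses Theorem~\ref{thm:chain}.}
\label{tab:ex}
\medskip
\begin{tabular}{lll}
\toprule
pattern & exact & approximate\\
\midrule
$\dep(x,y)\lor\dep(x,z)\lor\dep(xy,w)$ & in $\TC$ & in $\TC$\\
$\dep(xy,z)\lor\dep(xz,y)\lor\dep(yz,x)$ & in $\PT$ & in $\RP$\\
$\dep(x,y)\lor\dep(y,z)$ & in $\PT$ & $\NP$-complete\\
$\dep(w)\lor\dep(x,y)\lor\dep(y,z)\lor\dep(xyz,w)$ & in $\PT$ & $\NP$-complete\\
$\dep(x,y)\lor\dep(y,z)\lor\dep(xy,w)$ & $\NP$-complete & $\NP$-complete\\
$\dep(x,y)\lor\dep(y,z)\lor\dep(y,x)$ & $\NP$-complete & $\NP$-complete\\
\bottomrule
\end{tabular}
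\end{table}

\begin{example}
Suppose that $\phi$ consists of unary and 1-constancy atoms, that is, $|x_i|\le1$ for all $i$. This is the fragment axiomatised in \cite{FHHH26}. A constancy atom never crosses or interferes, while a third unary atom interferes with every crossing pair. There is no crossing pair exactly when all unary atoms have the same left side, or all of them mention the same two variables. There is no obstruction exactly when this holds or there are at most two unary atoms.
\end{example}

Errors can also be counted for the disjunction as a whole. No randomisation is needed then.

\begin{cor}\label{cor:repair}
Let $\phi$ be a disjunction of non-trivial exact right unary atoms. The least number of rows that must be deleted from a given team to satisfy $\phi$ is $\NP$-hard to compute if two atoms cross, and computable in polynomial time otherwise.
\end{cor}

\section{Tractable Disjunctions}

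We first express satisfaction as a covering condition.

\begin{lem}\label{lem:round}
$X\models\phi$ if and only if some selection, or equivalently some total selection, satisfies
\begin{equation}\label{eq:round}
\Bigl|\bigcup_iG_i\Bigr|+\sum_i\bigl\lfloor\lambda_i|G_i|\bigr\rfloor\;\ge\;|X|.
\end{equation}
\end{lem}

Thus a selector is rewarded both for covering new rows and for picking a large option. In the absence of obstructions, the atoms can be processed in groups, starting with the smallest determinants.

\begin{lem}\label{lem:first}
Let $I\subseteq[k]$ be nonempty and contain no obstruction. Then one of the following holds.
\begin{enumerate}
\item[(1)] Some $i\in I$ has $L_i\subseteq L_j$ for all $j\in I$.
\item[(2)] The atoms of some nonempty $B\subseteq I$ have a common span $U$, and $U\subseteq L_j$ for all $j\in I\setminus B$.
\item[(3)] Some crossing pair $B=\{i,i'\}\subseteq I$ has $U:=R_i\cup R_{i'}\subseteq L_j$ for all $j\in I\setminus B$.
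\end{enumerate}
\end{lem}

Case (1) is handled by trying all options, and case (3) by Kontinen's algorithm for two exact atoms. Case (2) is a matching problem, which extends the description of $\dep(x,y)\lor\dep(y,x)$ by graph orientations in \cite{FKM26}.

The rounding in \eqref{eq:round} makes the residues of the numbers $|G_i|$ relevant. To deal with them, we use \emph{bipartite exact matching}: given a bipartite graph with some red edges and a number $r$, decide whether there is a perfect matching with exactly $r$ red edges. This problem is in $\RP$ \cite{MVV87}.

\begin{prop}\label{prop:alg}
Let $\phi$ be as in \eqref{eq:phi}.
\begin{enumerate}
\item[(a)] If $\phi$ is exact and contains no obstruction, then $\MC(\phi)\in\PT$.
\item[(b)] If no two atoms cross, then $\MC(\phi)\in\RP$. Moreover, $\MC(\phi)$ is decidable in deterministic polynomial time with an oracle for bipartite exact matching.
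\item[(c)] If no two atoms cross, then the maximum of $|\bigcup_iG_i|+\sum_i\lambda_i|G_i|$ is computable in polynomial time. If in addition at most one $\lambda_i$ is not an integer, then $\MC(\phi)\in\PT$.
\end{enumerate}
\end{prop}

When only case (1) occurs, the computation has constant depth.

\begin{thm}\label{thm:chain}
Let $\phi$ be as in \eqref{eq:phi}. If its determinants form a chain under inclusion, then $\MC(\phi)$ is in $\mathrm{DLOGTIME}$-uniform $\TC$.
\end{thm}

In particular, this applies to a single atom. In \cite[Section~5]{FHHH26}, $\MC(\dep_{1/2}(x,y))$ is stated to be $\LOGSPACE$-hard under first-order reductions. By Theorem~\ref{thm:chain}, this would make uniform $\TC$ equal to $\LOGSPACE$. The next example shows that the reduction given there is incorrect.

\begin{example}
The reduction starts from $\MC(\dep(x,y)\lor\dep(y,x))$. It maps $X$ to the union of $X$ and a copy with fresh values in which the two columns are exchanged. Let $X=(\{1,2\}\times\{3,4,5\})\cup\{(6,7)\}$. The two atoms cover at most $2+3$ of the first six rows, so $X$ is a negative instance. Its image has $14$ rows and $7$ values of $x$, and therefore satisfies $\dep_{1/2}(x,y)$. The row $(6,7)$ has been counted for both atoms.
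\end{example}

\section{Hard Disjunctions}

The difficulty in the lower bounds is that $\phi$ may contain any number of further atoms, all of which help to cover the team. Some of them can be made negligible by a direct product of the kind used to build Armstrong relations \cite{F82}.

A set $A\subsetneq D$ \emph{breaks} atom $i$ if $L_i\subseteq A$ and $y_i\notin A$. Let $Z$ be a team over $D$, let $A_1,\dots,A_r\subsetneq D$ and let $N\ge1$. The \emph{blow-up} $Z\langle A_1,\dots,A_r;N\rangle$ has a row $(s,c)$ for each $s\in Z$ and $c\in[N]^r$. In this row, the value of a variable $x$ consists of $s(x)$ and those $c_h$ for which $x\notin A_h$. These rows are distinct. Each \emph{layer} $Z\times\{c\}$ is a copy of $Z$.

\begin{lem}\label{lem:blow}
If some $A_h$ breaks atom $i$, then this atom covers at most a fraction $1/N$ of the blow-up. If no $A_h$ breaks it and $G\subseteq Z$ satisfies $\dep(x_i,y_i)$, then so does $G\times[N]^r$.
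\end{lem}

A set that breaks neither atom of a crossing pair does not break their logical consequences either, so these consequences remain. We absorb them into gadgets built from a smallest Cartesian product that they cannot cover. All options of a selector inside a gadget have the same size, which makes the construction independent of the ratios.

\begin{prop}\label{prop:approxhard}
Let $\phi$ be as in \eqref{eq:phi}. If two atoms cross and some $p_i>0$, then $\MC(\phi)$ is $\NP$-hard.
\end{prop}

For exact formulas, we show that individual selectors can be switched off. Let $\MC^*(\phi)$ be the following problem: given a team $X$ over $D$ and a set $O$ of its selectors, can the selectors outside $O$ cover $X$?

\begin{lem}\label{lem:off}
For exact $\phi$ as in \eqref{eq:phi}, the problem $\MC^*(\phi)$ reduces to $\MC(\phi)$.
\end{lem}

In particular, adding a non-trivial atom to an exact disjunction never makes model checking easier, up to polynomial-time reductions. It then remains to treat three atoms.

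\begin{prop}\label{prop:exacthard}
If $\phi$ as in \eqref{eq:phi} is exact and contains an obstruction, then $\MC(\phi)$ is $\NP$-hard.
\end{prop}

\section{Conclusion and Future Work}

We have classified model checking for disjunctions of right unary atoms with rational approximations. Hardness is witnessed by two atoms when errors are allowed, and by three atoms when they are not.

For general rational approximations, our algorithm is randomised. Du \cite{D26} has announced a deterministic polynomial-time algorithm for bipartite exact matching. We do not rely on it, but by Proposition~\ref{prop:alg}(b) it would replace $\RP$ by $\PT$ in Theorem~\ref{thm:approx}. It would also be interesting to divide the tractable cases further, as \cite{FKM26} does for two exact atoms.

Atoms with several dependent variables are not covered. For the implication problem, they can be simulated by right unary atoms using a new variable \cite{FHHH26}. That simulation needs conjunction, so it does not apply here. Another open case is approximate dependence over ordered monoids, as proposed in \cite{FHHH26}.

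\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
For disjoint sets $G_i$ and $Y_i$, the inequality $|Y_i|\le p_i|G_i\cup Y_i|$ is equivalent to $|Y_i|\le\lfloor\lambda_i|G_i|\rfloor$. If $X\models\phi$, write each part as such a union with $G_i\models\dep(x_i,y_i)$. Every row outside $\bigcup_iG_i$ lies in some $Y_i$, which gives \eqref{eq:round}. Enlarging the sets $G_i$ preserves the inequality, so it holds for a total selection.

Conversely, assume \eqref{eq:round}. Distribute the uncovered rows among sets $Y_i$ with $|Y_i|\le\lfloor\lambda_i|G_i|\rfloor$, and put $X_i=G_i\cup Y_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:first}}]
Join two atoms of $I$ if their determinants are incomparable. Let $B$ be the connected component of an atom $i_0$ with $|L_{i_0}|$ least, and let $j\in I\setminus B$. Then $L_j$ is comparable with every determinant in $B$, so $L_{i_0}\subseteq L_j$. If $L_i\subseteq L_j$ and $i'$ is adjacent to $i\in B$, then $L_{i'}\subseteq L_j$, since otherwise $L_i\subseteq L_j\subseteq L_{i'}$. Hence $L_j$ contains all determinants in $B$.

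If $|B|=1$, we have (1). If $|B|\ge2$ and $B$ has no crossing pair, then by connectivity its atoms have a common span $U$. Two incomparable determinants in $B$ omit different single variables of $U$, so their union is $U$. This gives (2).

Suppose that $i,i'\in B$ cross. No other atom $j\in I$ interferes, so $L_j\subseteq L_i\cap L_{i'}$ or $R_i\cup R_{i'}\subseteq L_j$. In both cases $j$ is adjacent to neither $i$ nor $i'$, whence $B=\{i,i'\}$. The first case is now impossible, because $L_j\supseteq L_i\cup L_{i'}$. This gives (3).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:alg}}]
All three algorithms recurse on a set $I$ of atoms and a subteam $Y\subseteq X$, following Lemma~\ref{lem:first}. Each call makes at most $2|X|$ recursive calls, and the depth is at most $k$.

\medskip\noindent\emph{(a)} We decide whether $I$ can cover $Y$. For $I=\emptyset$, this means $Y=\emptyset$. In case (1), every scope lies inside an $L_i$-class, so these classes are independent. For each class, we try every option of its selector of atom $i$, and test whether $I\setminus\{i\}$ can cover the rest of the class.

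In cases (2) and (3), the options of atoms in $B$ are unions of $U$-classes, and each scope of another atom lies inside a $U$-class. We discard the $U$-classes that $I\setminus B$ can cover. Then $I$ can cover $Y$ exactly when $B$ can cover the remaining classes. In case (2), each option is one $U$-class, so we need a matching of all remaining classes to selectors of which they are options. In case (3), we check a disjunction of two exact atoms, which is in $\NL$ by \cite{K13}.

\medskip\noindent\emph{(b)} Only cases (1) and (2) occur. Let $E\subseteq Y$ be a set of rows regarded as already covered. The \emph{profile} of a total selection for the atoms of $I$ on $Y$ is
\[
\Bigl(\bigl|E\cup\textstyle\bigcup_{i\in I}G_i\bigr|,\;|G_1|,\dots,|G_k|\Bigr),
\]
where $G_i=\emptyset$ for $i\notin I$. Let $V_I(Y,E)$ be the set of vectors in $\mathbb N^{k+1}$ that are coordinatewise below some profile. It has at most $(|Y|+1)^{k+1}$ elements. By Lemma~\ref{lem:round}, $X\models\phi$ if and only if some $v\in V_{[k]}(X,\emptyset)$ satisfies
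\begin{equation}\label{eq:test}
v_0+\sum_{i=1}^k\lfloor\lambda_iv_i\rfloor\ge|X|.
\end{equation}
Let $e_0,\dots,e_k$ be the unit vectors. For $I=\emptyset$, the only profile is $|E|e_0$. In case (1), $V_I(Y,E)$ is the downward closure of the sumset
\begin{equation}\label{eq:rec}
\sum_Q\;\bigcup_C\;\Bigl(|C|e_i+V_{I\setminus\{i\}}\bigl(Q,(E\cap Q)\cup C\bigr)\Bigr),
\end{equation}
where $Q$ ranges over the $L_i$-classes of $Y$ and $C$ over the $R_i$-classes of $Q$. We compute it by adding one summand at a time.

In case (2), form the bipartite graph that joins each selector of an atom in $B$ to its options, which are $U$-classes. Attach lists of vectors as follows.
\begin{itemize}
\item The edge between $(i,a)$ and $Q$ has the list $|Q|e_i+V_{I\setminus B}(Q,Q)$.
\item A selector $(i,a)$ has the list of all $|Q|e_i$ with $Q$ one of its options.
\item A class $Q$ has the list $V_{I\setminus B}(Q,E\cap Q)$.
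\end{itemize}
A \emph{value} of a matching is a sum of one list entry for each of its edges and one for each unmatched vertex. Every profile is a value: match each class picked by a selector of $B$ to one selector that picks it. Conversely, a matching and its list entries determine an option for each selector of $B$, and the entries are witnessed by independent selections for $I\setminus B$ inside the classes. The profile of the resulting selection is at least the value. Hence $V_I(Y,E)$ is the downward closure of the set of values.

To compute the values, add a mirror image of the graph with all edge weights zero. Join each vertex to its image by parallel edges, weighted by the entries of its list. Replace each original edge by parallel edges in the same way. The new multigraph is bipartite, and the weights of its perfect matchings are exactly the values. No coordinate of a value exceeds $|Y|$, so we may read vectors as polynomially bounded integers in base $|Y|+1$.

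Now replace each edge of weight $w$ by a path with $2w+3$ edges, and colour $w$ of its odd-numbered edges red. A perfect matching uses either all odd-numbered or all even-numbered edges of such a path. So each candidate value can be tested by one query to bipartite exact matching.

Finally, answer the polynomially many queries by the $\RP$ algorithm of \cite{MVV87}, repeated often enough that all answers are correct with probability at least $1/2$. A wrong answer can only remove vectors from the computed sets, so a negative instance is never accepted.

\medskip\noindent\emph{(c)} Let $\ell(v)=v_0+\sum_i\lambda_iv_i$. Run the recursion of (b), keeping only the maximum of $\ell$ on each set. Unions become maxima, and case (2) becomes a maximum-weight bipartite perfect matching problem. If at most one $\lambda_i$ is not an integer, the left side of \eqref{eq:test} equals $\lfloor\ell(v)\rfloor$, so the maximum decides $\MC(\phi)$.
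\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:chain}}]
We encode a generating polynomial as an integer, a device also used in \cite{EJT12}. Let $n=|X|$. Let $F_I(Y,E)$ be the sum, over all total selections for $I$ on $Y$, of the monomial $t_0^{v_0}\cdots t_k^{v_k}$, where $v$ is the profile. Case (1) of Lemma~\ref{lem:first} always applies, so as in \eqref{eq:rec},
\[
F_\emptyset(Y,E)=t_0^{|E|},\qquad
F_I(Y,E)=\prod_Q\sum_Ct_i^{|C|}\,F_{I\setminus\{i\}}\bigl(Q,(E\cap Q)\cup C\bigr).
\]
All exponents are at most $n$, and there are at most $2^{kn}$ selections. Substitute $t_i=2^{(kn+1)(n+1)^i}$. Then $F_{[k]}(X,\emptyset)$ becomes an integer of polynomial length, whose consecutive blocks of $kn+1$ bits are the coefficients.

Represent each class by its first row in the input. The subexpressions are then indexed by tuples of rows of bounded length, from which $Q$, $C$ and $E$ are first-order definable. The expression has constant depth. Counting, iterated addition, iterated multiplication and division of binary integers are in $\mathrm{DLOGTIME}$-uniform $\TC$ \cite{HAB02}. So the integer can be computed in this class. We accept if some vector satisfying \eqref{eq:test} has a nonzero coefficient.
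\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:blow}}]
Suppose that $A_h$ breaks atom $i$. Partition the blow-up into groups of $N$ rows that differ only in $c_h$. The rows of a group agree on $L_i$ and have distinct values of $y_i$. So the atom covers at most one row per group.

Suppose that no $A_h$ breaks atom $i$, and let $(s,c),(s',c')\in G\times[N]^r$ agree on $L_i$. Then $s(y_i)=s'(y_i)$. If $y_i\notin A_h$, then some variable of $L_i$ lies outside $A_h$, so $c_h=c'_h$. Thus the two rows agree on $y_i$.
\end{proof}

Both hardness proofs use the following observation. Call an ordered pair $(i,j)$ \emph{oriented} if
\[
L_i\not\subseteq R_j\qquad\text{and}\qquad L_j\not\subseteq L_i.
\]
Every crossing pair is oriented in at least one order. Indeed, suppose that $L_i\subseteq R_j$ and $L_j\subseteq R_i$. As the determinants are incomparable, $y_j\in L_i$ and $y_i\in L_j$. But then $R_i=R_j$.

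\begin{proof}[\textbf{Proof of Proposition~\ref{prop:approxhard}}]
Number the atoms so that $(1,2)$ is an oriented pair with $|L_1|$ as large as possible. Note that $L_1$ and $L_2$ are nonempty. Steps 1--3 do not use the approximations.

\medskip\noindent\emph{Step 1: the consequences of the pair.}
Call $A\subseteq D$ \emph{closed} if $L_i\subseteq A$ implies $y_i\in A$ for $i=1,2$. Let $\cl(A)$ be the least closed superset of $A$, and put
\[
\Gamma=\{j\in[k]\mid y_j\in\cl(L_j)\}.
\]
A closed set breaks no atom of $\Gamma$. For $j\in\Gamma$, the set $L_j$ is not closed, so it contains $L_1$ or $L_2$. We divide $\Gamma$ into three parts.
\begin{itemize}
\item $\Gamma_1$ consists of the $j\in\Gamma$ with $L_j\subseteq L_1$. Since $L_2\not\subseteq L_1$, they have $L_j=L_1$.
\item $\Gamma_2$ consists of the $j\in\Gamma$ with $L_j\subseteq R_2$. Since $L_1\not\subseteq R_2$, the set $R_2$ is closed, and they have $L_2\subseteq L_j$ and $y_j\in R_2\setminus L_j$. So $L_j=L_2$ and $y_j=y_2$. Put $d=|\Gamma_2|\ge1$.
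\item $\Gamma_0$ consists of the remaining $j\in\Gamma$. They have $y_j\notin L_2$. Otherwise $L_2\not\subseteq L_j$, so $L_j\supsetneq L_1$ and $(j,2)$ is oriented, contrary to the choice of atom $1$.
\end{itemize}

\noindent\emph{Step 2: the gadget.}
A \emph{box} is a team $\prod_{x\in D}[n_x]$ with all $n_x\ge1$ and with $n_x=1$ for $x\in L_2$. If $n_x=k+1$ for all $x\notin L_2$, each atom of $\Gamma_0$ covers at most a fraction $1/(k+1)$ of the box. So there is a smallest box $Q$ that $\Gamma_0$ cannot cover. The \emph{$x$-slice} of $Q$ is $\{q\in Q\mid q(x)=1\}$. Removing a slice leaves the empty team or a copy of a smaller box, and $\Gamma_0$ can cover either.

Let $T_n=Q\langle L_1;n\rangle$. Each scope of an atom in $\Gamma_0$ lies inside one layer. By Lemma~\ref{lem:blow}, each atom of $\Gamma_1$ covers at most $|Q|$ rows. For $n>k|Q|$, these atoms miss a whole layer, so $\Gamma_0\cup\Gamma_1$ cannot cover $T_n$. It can cover $T_1$, since atom $1$ can cover the $y_1$-slice. Fix the least $n\ge2$ for which $\Gamma_0\cup\Gamma_1$ cannot cover $T_n$. For selections using $\Gamma_0\cup\Gamma_1$, we have the following.
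\begin{enumerate}
\item[(T1)] The least number of uncovered rows of $T_n$ is some $\delta\ge1$.
\item[(T2)] If the $y_2$-slice of any one layer is removed, the rest can be covered. Indeed, $\Gamma_0$ can cover the rest of that layer, and the other layers form a copy of $T_{n-1}$.
\item[(T3)] All options of a selector have the same size. Indeed, $R_j\not\subseteq L_1$ for $j\in\Gamma_0\cup\Gamma_1$, so each option is an $R_j$-class of one layer. All $R_j$-classes of a box have the same size.
\end{enumerate}

\noindent\emph{Step 3: encoding colourings.}
Consider the following problem. Given an $n$-uniform hypergraph $H$ and a number $\tau$, can the vertices be coloured with $0,\dots,d$ so that at most $\tau$ edges are monochromatic? It is $\NP$-hard for all fixed $n\ge2$ and $d\ge1$. For $n=2$, it contains maximum cut or graph colourability \cite{GJS76}. For $n=3$ and $d=1$, it is hard with $\tau=0$ \cite{L73}. Hardness with $\tau=0$ passes from $n$ to $n+1$ as follows. Add $(d+1)n$ new vertices, with all their $(n+1)$-subsets as edges, which forces every colour to occur on them. Then replace each old edge $e$ by the edges $e\cup\{w\}$ for all new $w$. We may assume that $H$ has an edge and no isolated vertex, and that $\tau$ is at most the number of edges.

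The team $Z$ has a row $(e,m,a,q)$ for each edge $e$, colour $m$, vertex $a\in e$ and $q\in Q$. The value of a variable $x$ in this row records
\begin{itemize}
\item $q(x)$;
\item $a$, if $x\notin L_1$;
\item $m$, if $x\notin L_2$;
\item $e$, if $x\notin R_2$, or if $x=y_2$ and $q(x)\ne1$.
\end{itemize}
The rows with fixed $e$ and $m$ form a copy $T_{e,m}$ of $T_n$, whose layers are indexed by the vertices of $e$. Every determinant in $\Gamma_0\cup\Gamma_1$ has a variable outside $R_2$. So each scope of these atoms lies inside one $T_{e,m}$.

The $L_2$-classes correspond to the vertices, so each vertex $a$ has $d$ selectors from $\Gamma_2$. Each of their options involves just one colour. For each colour $m$, there is a \emph{main} option, consisting of the $y_2$-slices of the layers $a$ in all $T_{e,m}$ with $a\in e$. Main options have size $\deg(a)|Q|/n_{y_2}$, and the other options have size $|Q|/n_{y_2}$.

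For $i\in\Gamma$, let $g_i$ be the largest possible size of $G_i$ in $Z$. It is computed by taking a largest option for every selector. Put $b=\delta\tau$. We claim the following.
\begin{enumerate}
\item[(Y)] If $(H,\tau)$ is a positive instance, some selection for $\Gamma$ has $|G_i|=g_i$ for all $i\in\Gamma$ and leaves at most $b$ rows uncovered.
\item[(N)] Otherwise, every selection for $\Gamma$ leaves at least $b+1$ rows uncovered.
\end{enumerate}
For (Y), take a suitable colouring. Let the $d$ selectors at $a$ pick the main options of the $d$ colours other than that of $a$. Then a $y_2$-slice of $T_{e,m}$ is covered, unless all vertices of $e$ have colour $m$. Apply (T2) or (T1) to each gadget, and extend the selection to a total one. By (T3), every selector picks a largest option.

For (N), take any selection. Give each vertex a colour not involved in the options picked by its $d$ selectors. At least $\tau+1$ edges are monochromatic. If $e$ is such an edge and $m$ is its colour, then $\Gamma_2$ covers nothing in $T_{e,m}$. By (T1), at least $\delta$ rows remain uncovered there.

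\medskip\noindent\emph{Step 4: the other atoms and the ratios.}
Put $A_j=\cl(L_j)$ for $j\notin\Gamma$, and $A_j=\emptyset$ for $j\in\Gamma$. These sets are closed, and together they break exactly the atoms outside $\Gamma$.

Fix an atom $h$ with $p_h>0$. Let $A=\emptyset$ if $L_h\ne\emptyset$, and let $A=\{y_h\}$ otherwise. Then $A\subsetneq D$ does not break $h$. Let $\mu>0$ be the sum of $\lambda_i$ over the atoms not broken by $A$. Define
\begin{gather*}
\lambda=\sum_{i=1}^k\lambda_i,\qquad\Lambda=k+\lambda,\qquad
\theta=\sum_{i\in\Gamma}\lambda_ig_i-b,\qquad\beta=\bigl\lceil\lambda|Z|\bigr\rceil\ge\theta,\\
N=\bigl\lceil4\Lambda(|Z|+\beta)\bigr\rceil,\qquad K=N^k,\qquad
M=\Bigl\lceil\frac{K(\beta-\theta)+k}{\mu}\Bigr\rceil.
\end{gather*}
Take any team $Z_0$ over $D$ with $\beta$ rows, and any row $s$ over $D$. Let $X$ be the union of copies, with pairwise disjoint values, of
\[
X_1=Z\langle A_1,\dots,A_k;N\rangle,\qquad
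X_2=Z_0\langle L_1,\dots,L_k;N\rangle,\qquad
X_3=\{s\}\langle A;M\rangle.
\]
It is computable in polynomial time. The \emph{surplus} of a selection is
\[
\sigma=\sum_i\lambda_i|G_i|-\Bigl|X\setminus\bigcup_iG_i\Bigr|.
\]
By Lemma~\ref{lem:round}, $X\models\phi$ if some selection has $\sigma\ge k$, and $X\not\models\phi$ if all selections have $\sigma<0$.

Suppose that $(H,\tau)$ is positive. Lift the selection from (Y) to $X_1$ by Lemma~\ref{lem:blow}. In addition, let every atom not broken by $A$ cover all of $X_3$. These choices are compatible, since the atoms of $\Gamma$ have nonempty determinants and the parts have disjoint values. We get $\sigma\ge K\theta-K\beta+\mu M\ge k$.

Suppose that $(H,\tau)$ is negative, and take any selection. We bound the contributions of the three parts to $\sigma$. If only $\Gamma$ is counted, each layer of $X_1$ contributes at most $\theta-1$, by (N). Each atom $j\notin\Gamma$ covers at most $K|Z|/N$ rows of $X_1$, and gains at most $1+\lambda_j$ per row. So $X_1$ contributes at most $K(\theta-1)+\Lambda K|Z|/N$. In $X_2$, all atoms are broken, so it contributes at most $-K\beta+\Lambda K\beta/N$. In $X_3$, a broken atom covers at most one row, so $X_3$ contributes at most $\mu M+\lambda$. As $K\ge4\Lambda$,
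\[
\sigma\;\le\;K(\theta-\beta)+\mu M+\lambda-\tfrac34K\;<\;k+\mu+\lambda-\tfrac34K\;\le\;2\Lambda-3\Lambda\;<\;0.
\]
Hence $X\models\phi$ exactly when $(H,\tau)$ is positive.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:repair}}]
The number in question is the least number of rows left uncovered by a selection. Without crossing pairs, it is computed by Proposition~\ref{prop:alg}(c), with all $\lambda_i=0$.

Given a crossing pair, take $X_1$ from the preceding proof with $N=k|Z|+1$ and $K=N^k$. For a positive instance, at most $Kb$ rows need to stay uncovered. For a negative one, at least $K(b+1)-kK|Z|/N>Kb$ rows do.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:off}}]
Number the atoms so that $|L_1|\le\dots\le|L_k|$. Suppose that $O$ contains only selectors of the atoms $1,\dots,j$. We construct an equivalent instance $(X',O')$, larger by a constant factor, in which $O'$ contains only selectors of the atoms $1,\dots,j-1$. Doing this for $j=k,\dots,1$ proves the lemma.

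Divide the atoms into three sets:
\[
S=\{l\mid L_l\subsetneq L_j,\ y_l\in R_j\},\qquad
B=\{l\mid L_l\subseteq R_j,\ y_l\notin R_j\},\qquad
C=[k]\setminus(S\cup B).
\]
Then $S\subseteq[j-1]$ and $j\in C$. An atom $l\in C$ with $L_l\subseteq L_j$ has $L_l=L_j$ and $y_l=y_j$.

\medskip\noindent\emph{The gadget.}
Given a team $P$ and a tuple $a\in P[L_j]$, call the selectors $(l,a(L_l))$ with $L_l\subseteq L_j$ \emph{outer}, and all other selectors \emph{inner}. We find $P$ and $a$, depending only on $\phi$ and $j$, with two properties.
\begin{enumerate}
\item[(P1)] The inner selectors of $C$ together with $(j,a)$ can cover $P$.
\item[(P2)] The inner selectors of $C$ together with all selectors of $B$ cannot cover $P$.
\end{enumerate}
Each atom covers at most a fraction $1/(k+1)$ of the team $[k+1]^D$. So there is an inclusion-minimal team $P_0$ that $C$ cannot cover. Pick $a\in P_0[L_j]$, and let $W$ be the scope of $(j,a)$. Every outer selector of $C$ has scope $W$. By minimality, the inner selectors of $C$ can therefore cover $P_0\setminus W$, although they cannot cover $P_0$.

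Add the rows of $W$ to $P_0\setminus W$ one at a time. Stop at the first team $P_1$ that the inner selectors of $C$ cannot cover. The selector $(j,a)$ can cover the last row added, so $P_1$ satisfies (P1). If $B=\emptyset$, put $P=P_1$.

Otherwise $R_j\ne D$, and we put $P=P_1\langle R_j;N\rangle$ with $N=k|P_1|+1$. The values on $L_j$ are unchanged. The set $R_j$ breaks no atom of $C$, so (P1) lifts to $P$ by Lemma~\ref{lem:blow}. The atoms of $B$ cover at most $k|P_1|$ rows in total, so they miss a layer. The inner selectors of $C$ cannot cover this layer, which gives (P2).

\medskip\noindent\emph{The new instance.}
Let $O_j$ be the set of selectors of atom $j$ in $O$. For each $o=(j,b)\in O_j$, take a copy $P_o$ of $P$ as follows. For $x\in L_j$, the value $a(x)$ of $x$ is renamed to $b(x)$. All other values, of all variables, are replaced by fresh values used only in $P_o$. Let $X'$ be the union of $X$ and all $P_o$. This union is disjoint, because the values of $y_j$ are fresh.

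The outer selectors of $P_o$ are selectors of $X$. Every inner selector of $P_o$ involves a fresh value, so its scope in $X'$ lies inside $P_o$. Let $O'$ consist of $O\setminus O_j$ and the inner selectors of the atoms of $S$ in all $P_o$.

If a selection avoiding $O$ covers $X$, extend it to each $P_o$ by (P1), using the idle selector $o$. The result avoids $O'$ and covers $X'$.

Conversely, let a selection avoiding $O'$ cover $X'$, and let $o=(j,b)\in O_j$. By (P2), some row of $P_o$ is covered by an outer selector $h(o)=(l,b(L_l))$ with $l\notin B$. We have $L_l\subseteq L_j$ and $R_l\subseteq R_j$, so every option of $o$ is contained in an option of $h(o)$. Also, either $h(o)=o$, or else $l\ne j$ and $h(o)\notin O$. Consider the value of $y_l$ in the option picked by $h(o)$.
\begin{itemize}
\item If it is not fresh, then $y_l\in L_j$ and the value is $b(y_l)$. So $h(o)\ne o$, and $h(o)$ already covers the whole scope of $o$.
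\item If it is fresh, the option lies inside $P_o$. So $h(o)$ covers no row of $X$, and $h(o)\ne h(o')$ for all $o'\ne o$. If $o$ covers a row of $X$, then $h(o)\ne o$, and we redirect $h(o)$ to its option that contains the one picked by $o$.
\end{itemize}
The redirections concern distinct selectors and uncover no row of $X$. After them, every row of $X$ covered by some $o\in O_j$ is also covered by $h(o)\notin O$. So the selectors outside $O$ can cover $X$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exacthard}}]
Let atoms $1$ and $2$ cross, and let atom $3$ interfere. By Lemma~\ref{lem:off}, it suffices to show that $\MC^*(\phi)$ is $\NP$-hard. We switch off all selectors of the other atoms.

\medskip\noindent\emph{Case 1: $L_3$ is comparable with both $L_1$ and $L_2$.}
As $L_1$ and $L_2$ are incomparable, $L_3$ lies below both or above both. Since atom $3$ interferes, $L_1\cup L_2\subseteq L_3$, and by symmetry we may assume $y_2\notin L_3$.

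We reduce from graph $3$-colourability \cite{GJS76}. Take a row $(e,m,a,c)$ for each edge $e$, vertex $a\in e$ and pair of colours $c\ne m$. The value of $x$ in this row is
\[
\begin{cases}
0&\text{if }x\in L_1\cap L_2,\\
(e,m)&\text{if }x\in L_1\setminus L_2,\\
a&\text{if }x\in L_3\setminus L_1,\\
(a,c)&\text{if }x\notin L_3.
\end{cases}
\]
A total selection for atom $2$ chooses a colour $c$ for each vertex $a$. Fix $e$ and $m$, and consider their four rows, which form one pair for each end of $e$. Atom $3$ has one selector per pair, which can cover either row but not both. Atom $1$ has one selector for the four rows, and each of its options lies inside a pair. Hence the four rows can be covered if and only if atom $2$ covers at least one of them. This happens exactly when some end of $e$ has a colour other than $m$. So the team can be covered if and only if the graph is $3$-colourable.

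\medskip\noindent\emph{Case 2: $L_3$ is incomparable with $L_1$ or $L_2$.}
Name the three atoms $\alpha,\beta,\gamma$ so that $L_\gamma$ is incomparable with both $L_\alpha$ and $L_\beta$. The three spans are not all equal, so we may assume $R_\alpha\ne R_\gamma$. Then $\alpha$ and $\gamma$ cross. Let $(i,j)$ be an oriented ordering of this pair.

We reduce from 3SAT. We may assume that each clause has three occurrences of literals, and that each proposition occurs with both signs. We build a graph whose edges are labelled by sets of variables.
\begin{itemize}
\item Each occurrence of a literal has its own path, called a \emph{wire}, from a \emph{head} to a \emph{tail}. The \emph{types} of its edges form the word $(\alpha\gamma\beta\gamma)^4$, with the first letter omitted if $i=\gamma$. An edge of type $l$ has label $L_l$. So a wire has at least $15$ edges, starts with type $i$ and ends with type $\gamma$.
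\item For each proposition, the heads of its positive occurrences are joined into a path with labels $R_j$. So are the heads of its negative occurrences. One edge with label $L_j$ joins these two paths.
\item For each clause with tails $r_1,r_2,r_3$, there is an edge $r_1r_2$ with label $L_\alpha$ and an edge $r_1r_3$ with label $L_\beta$.
\end{itemize}
The rows of the team are the vertices. The value of $x$ at a vertex is its connected component in the subgraph of edges whose label contains $x$. For nonempty $U\subseteq D$, we claim:
\begin{equation}\label{eq:path}
\text{two rows agree on $U$ iff they are joined by a path whose labels all contain $U$.}
\end{equation}
Only the direction from left to right needs proof. The variables of $L_*=L_\alpha\cap L_\beta\cap L_\gamma$ lie in all labels. Let $x\notin L_*$, and consider a simple path whose labels all contain $x$. It cannot use four consecutive edges of a wire, as these have all three types. Inner vertices of wires have degree two, so each maximal segment of the path inside a wire ends at an end of the path. Thus the path uses at most six edges of any wire. Every cycle of the graph contains a whole wire, so the union of two such paths has no cycle. Consequently, the simple paths witnessing agreement on the variables of $U\setminus L_*$ all coincide, which proves \eqref{eq:path}. No label contains $D$, so the rows are distinct.

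We switch off all selectors except the following, whose scopes and options we read off from \eqref{eq:path}.

\emph{Wire selectors.} For each wire edge of type $l$, keep the selector of atom $l$ shared by its ends. No adjacent label contains $L_l$. At the head this holds because $L_i\not\subseteq R_j$, and elsewhere it holds by incomparability. So the scope consists of the two ends, and each end is an option.

\emph{Proposition selectors.} For each proposition, keep the selector of atom $j$ shared by its heads. Since $L_j\not\subseteq L_i$, its scope consists of these heads. Its two options are the positive heads and the negative heads.

\emph{Clause selectors.} For each clause, keep the selectors of $\alpha$ and $\beta$ at $r_1$. Their scopes lie inside $\{r_1,r_2,r_3\}$, and contain $\{r_1,r_2\}$ and $\{r_1,r_3\}$ respectively. So they can cover any two of the tails. Suppose that they cover all three. By symmetry, let the selector of $\alpha$ cover two. These agree on $R_\alpha$, so they are $r_1$ and $r_3$, and $R_\alpha\subseteq L_\beta$. Then $r_2$ lies in the scope of the selector of $\beta$, so $L_\beta\subseteq L_\alpha$. This contradicts $y_\alpha\notin L_\alpha$.

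A wire has one more row than it has selectors. It can therefore be covered if and only if its head is covered by a proposition selector or its tail by a clause selector. So the team can be covered if and only if the proposition selectors can cover the head of at least one wire of every clause. This says that the formula is satisfiable.
\end{proof}

\end{document}
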